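\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE Size lower bounds for conic model predictive control formulations that track sinusoidal output references}
\author{Claude}
\date{Autonomous unpublished manuscript}
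\maketitle

\begin{abstract}
Harmonic model predictive control (HMPC) tracks sinusoidal references using an optimization problem whose size is independent of their period $T$. However, some sinusoidal outputs of a constrained linear plant require non-sinusoidal states and inputs, and HMPC misses them. This article determines the worst-case cost of recovering these outputs, for plants with polytopic constraints and formulations made of linear, second-order cone and semidefinite constraints that are affine in the reference. We give one plant with two states for which every exact formulation needs a cone of dimension $\Omega(T)$. If a relative loss of order $\eps>0$ is accepted, then an artificial reference with $O(L)$ copies of the plant constraints suffices, where $L=\min\{T,\eps^{-1/2}\}$, and the controller is a recursively feasible quadratic program. This exponent is optimal: for every $\eta>0$ and all large $L$ there is a plant of size polylogarithmic in $L$, depending on the frequency and on $\eps$, for which every such formulation has size at least $L^{1-\eta}$. The plants in both lower bounds have more inputs than outputs.
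\end{abstract}

\section{Introduction}\label{sec:intro}

Model predictive control (MPC) for tracking \cite{limon08,tutorial} includes an artificial reference among its decision variables, which keeps its optimization problem feasible when the desired reference changes. In \cite{limon16}, the artificial reference is an arbitrary trajectory of period $T$. Up to a small constraint margin, the resulting controller can track every output of that period that the plant can sustain. Its drawback is that it needs $T$ copies of the plant constraints.

Harmonic MPC (HMPC) \cite{krupa22} uses a sinusoid with an offset as its artificial reference. In \cite{krupa25}, Krupa, Limon, Bemporad and Alamo extend it to sinusoidal state-input references. A fixed number of second-order cone constraints makes the artificial reference admissible, so the size of the problem is independent of $T$. They also point to applications, such as power electronics, in which the output should stay sinusoidal even if its amplitude has to be reduced.

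When only the output has to be sinusoidal, requiring the same of all states and inputs is restrictive. For instance, adding a third harmonic to the inputs of a three-phase inverter raises its largest sinusoidal output voltage by a factor of $2/\sqrt3$ \cite{houldsworth}. Truncated Fourier series are a known way of providing such freedom in constrained periodic optimal control \cite{moretti}.

It is then natural to ask whether some formulation tracks the same sinusoidal outputs as \cite{limon16} with a size close to that of \cite{krupa25}. Auxiliary variables do give large savings in related problems. A regular $T$-gon can be described with $O(\log T)$ inequalities using the folding idea of \cite{bental}. Nonnegativity of a signal with $p$ harmonics at $T$ samples has a semidefinite description of order $O(p\log T)$ when $p$ divides $T$ \cite{fsp}. On the negative side, it follows from \cite{fawzi} that nonnegativity of a signal with two harmonics at all phases has no second-order cone description, but a small semidefinite constraint removes this obstruction. We are not aware of previous lower bounds on the size of tracking formulations in terms of the period or the accuracy.

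In this article, we show that the worst-case size is governed by
\begin{equation}\label{eq:L}
L\doteq\min\{T,\eps^{-1/2}\},
\end{equation}
where $\eps$ measures the relative loss in the set of tracked outputs. We consider controllable linear plants with polytopic constraints, and conic formulations that are affine in the reference (Definition~\ref{def:conic}). The results are the following.
\begin{itemize}
\item For one fixed plant with two states, every exact or sufficiently accurate formulation needs a cone of dimension at least $0.63(T-1)$ (Theorem~\ref{th:fixed}). Thus, the linear growth in \cite{limon16} is optimal, even for sinusoidal references.
\item For every $\eta>0$ and all large $L$, there is a plant of size polylogarithmic in $L$ for which every formulation with loss $\eps$ has size at least $L^{1-\eta}$ (Theorem~\ref{th:main}). This plant depends on the frequency and on $\eps$.
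\item For every plant, $10L$ copies of its constraints suffice (Corollary~\ref{cor:upper}). The reason is that $p\le T-2$ harmonics always retain the fraction $\cos(\pi/(p+2))$ of the amplitude. This fraction is sharp, and it is $1/2$ for the artificial reference of HMPC.
\end{itemize}
The plants in the lower bounds are purpose-built and have more inputs than outputs.

The upper bound uses the classical kernel of Fej\'er and Korovkin \cite{fejer,korovkin} and the convergence argument of MPC for tracking. Both lower bounds use the sinusoidal reference as a gate that sets the state of the plant once per period. The first combines this gate with the relation between the tent map and the parabola, familiar from \cite{yarotsky}, and with the counting of connected components \cite{milnor,benor}. The second combines it with a bank of oscillators and the pseudo-density method of Lee, Raghavendra and Steurer \cite{lrs}.

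\subsubsection*{Notation}
We write $\Z_i^j\doteq\{i,\dots,j\}$, and $(x,u)$ for stacked column vectors. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\|x\|_Q^2\doteq x^\top Qx$. The semidefinite order is $\succeq$, and $\ii$ is the imaginary unit. A trigonometric polynomial of degree at most $p$ is a real, possibly vector-valued, function $f(\theta)=\sum_{|k|\le p}\hat f(k)e^{\ii k\theta}$. The symbol $\E$ denotes a uniform average over a finite set.

\section{Trackable harmonic references}\label{sec:prelim}

By a \emph{plant} we mean a system
\begin{subequations}\label{eq:plant}
\begin{align}
&x(t+1)=Ax(t)+Bu(t),\quad y(t)=Cz(t),\\
&z(t)\doteq(x(t),u(t))\in\cZ,
\end{align}
\end{subequations}
with $x\in\R^{n_x}$, $u\in\R^{n_u}$ and $y\in\R^{n_y}$. The pair $(A,B)$ is controllable, and $\cZ$ is a compact polyhedron given by $n_c$ inequalities, with the origin in its interior. The \emph{size} of the plant is $n_x+n_u+n_y+n_c$. A trajectory is \emph{admissible} if it satisfies \eqref{eq:plant} for all $t\ge0$.

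We fix a frequency $w\in(0,\pi)$ and consider output references
\begin{equation*}
r(t)=r_e+r_s\sin(wt)+r_c\cos(wt),
\end{equation*}
with parameters $\br\doteq(r_e,r_s,r_c)$. The period $T\ge3$ is the least positive integer with $wT\in2\pi\Z$, and $T=\infty$ if there is none. The map $\cS_\rho\br\doteq(r_e,\rho r_s,\rho r_c)$ scales the amplitude of a reference and keeps its center.

\begin{definition}[Trackable reference]
A reference $\br$ is \emph{trackable} if some admissible trajectory satisfies $y(t)=r(t)$ for all $t\ge0$. The set of trackable references is denoted by $\cR$.
\end{definition}

The next proposition shows, in particular, that no controller can converge to a reference outside $\cR$ while satisfying the constraints.

\begin{proposition}\label{prop:R}
The set $\cR$ is closed, convex and contains $0$. Moreover:
\begin{itemize}
\item[(i)] if $y(t)-r(t)\to0$ along an admissible trajectory, then $\br\in\cR$;
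\item[(ii)] $\cS_\rho\cR\subseteq\cR$ for all $\rho\in[0,1]$;
\item[(iii)] if $T<\infty$, every $\br\in\cR$ is the output of a $T$-periodic admissible trajectory.
\end{itemize}
\end{proposition}

\begin{proof}
The admissible trajectories form a convex set that contains $0$, is invariant under forward shifts and is compact under pointwise convergence. This gives the first claim. For (i), take a limit point of $z(\cdot+t_n)$, where $t_n\to\infty$ and $e^{\ii wt_n}\to1$. Now let $z$ have output $r$. A limit point of $\frac1n\sum_{k<n}z(\cdot+k)$ has output $r_e$, so (ii) follows by convexity. A limit point of $\frac1n\sum_{k<n}z(\cdot+kT)$ proves (iii).
\end{proof}

\begin{definition}[Conic formulation]\label{def:conic}
A \emph{conic formulation} is a description of a set of references in the form
\begin{equation}\label{eq:conic}
\cF=\{\br:\exists\chi,\ \mathcal E(\br,\chi)=0,\ \mathcal A(\br,\chi)\in\cK\},
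\end{equation}
where $\mathcal E$ and $\mathcal A$ are affine and $\cK$ is a finite product of half-lines, second-order cones and real positive semidefinite cones. Its \emph{dimension} is the dimension of $\cK$. Its \emph{order} is obtained by counting $1$ for each half-line, $k$ for each second-order cone in $\R^k$, and $k$ for each cone of $k\times k$ matrices.
\end{definition}

The order never exceeds the dimension, and the two agree in the absence of semidefinite constraints. Variables and equations are not counted, and the data in \eqref{eq:conic} may depend in any way on the plant, the frequency and the accuracy.

In MPC for tracking, $\chi$ contains the parameters of the artificial reference. Then \eqref{eq:conic} consists of the constraints on the artificial reference, together with linear equations stating that its output is $r$. The controllers of \cite{limon16} and \cite{krupa25} are both of this type. More generally, suppose that the state and the reference enter a conic MPC problem affinely, and that its cost is a sum of squares of affine functions. The references with zero cost for some initial state then form a set \eqref{eq:conic}.

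\begin{definition}[Completeness]\label{def:complete}
For $\eps\in[0,1)$, let $\Psi_\eps\doteq(1-\eps)\cS_{1-\eps}$. A formulation is \emph{$\eps$-complete} if
\begin{equation*}
\Psi_\eps\cR\subseteq\cF\subseteq\cR .
\end{equation*}
It is \emph{exact} if it is $0$-complete.
\end{definition}

The map $\cS_{1-\eps}$ allows a loss of amplitude. The additional factor $1-\eps$ allows the constraint margin that is customary in MPC for tracking. In \eqref{eq:L} we take $L=T$ when $\eps=0$.

\section{Multi-harmonic MPC for output tracking}\label{sec:upper}

This section gives the controller against which the lower bounds will be compared. For $p\ge1$, let $\cH_p$ be the set of trigonometric polynomials $\zeta=(\zeta_x,\zeta_u)$ of degree at most $p$ such that, for all $\theta\in\R$,
\begin{subequations}\label{eq:H}
\begin{align}
&\zeta_x(\theta+w)=A\zeta_x(\theta)+B\zeta_u(\theta),\label{eq:H:dyn}\\
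&C\zeta(\theta)=y_e+y_s\sin\theta+y_c\cos\theta,\label{eq:H:out}\\
&\zeta(\theta)\in\cZ,\label{eq:H:con}
\end{align}
\end{subequations}
for some $\by(\zeta)\doteq(y_e,y_s,y_c)$. The higher harmonics are thus invisible at the output. The set $\cH_1$ is the set of artificial references of \cite{krupa25} with zero margin.

Conditions \eqref{eq:H:dyn} and \eqref{eq:H:out} are linear equations in the coefficients of $\zeta$. To replace \eqref{eq:H:con} by finitely many linear inequalities, we use the Fej\'er--Korovkin kernel
\begin{equation*}
K(\theta)\doteq\Big|\sum_{l=0}^p\gamma_le^{\ii l\theta}\Big|^2,\quad
\gamma_l\doteq\sqrt{\tfrac{2}{p+2}}\,\sin\tfrac{(l+1)\pi}{p+2}.
\end{equation*}
It is nonnegative and has degree $p$, with $\hat K(0)=1$ and
\begin{equation*}
\hat K(\pm1)=\kappa_p\doteq\cos\frac{\pi}{p+2}.
\end{equation*}
Let $\theta_j\doteq2\pi j/(2p+1)$. We denote by $\cH_p^{\rm lin}$ the set of signals
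\begin{equation}\label{eq:Hlin}
\zeta(\theta)=\frac1{2p+1}\sum_{j=0}^{2p}K(\theta-\theta_j)z_j,\quad z_j\in\cZ,
\end{equation}
that satisfy \eqref{eq:H:dyn} and \eqref{eq:H:out}. The weights in \eqref{eq:Hlin} are nonnegative and add up to one, so $\cH_p^{\rm lin}\subseteq\cH_p$. Both sets are compact and convex. Their sets of outputs are $\cF_p^{\rm lin}\doteq\by(\cH_p^{\rm lin})$ and $\cF_p\doteq\by(\cH_p)$.

Take $\cH\in\{\cH_p,\cH_p^{\rm lin}\}$, a margin $\sigma\in(0,1)$, a horizon $N$ and positive definite weights $Q$ and $S$. At time $t$ the controller solves
\begin{subequations}\label{eq:MPC}
\begin{align}
\min_{z^k,\,\zeta}\;&\|\by(\zeta)-\br\|_S^2+\sum_{k=0}^{N-1}\|z^k-\zeta(w(t+k))\|_Q^2\\
{\rm s.t.}\;&x^0=x(t),\\
&x^{k+1}=Ax^k+Bu^k,\quad k\in\Z_0^{N-1},\\
&z^k=(x^k,u^k)\in\cZ,\quad k\in\Z_0^{N-1},\\
&x^N=\zeta_x(w(t+N)),\\
&\zeta\in(1-\sigma)\cH,
\end{align}
\end{subequations}
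and applies the input $u^0$ of any minimizer. For $\cH=\cH_p^{\rm lin}$, this is a quadratic program with $(N+2p+1)n_c$ inequalities.

\subsection{Properties of the formulation \eqref{eq:MPC}}

The proofs of all the theorems in this article are given in the appendix.

\begin{theorem}[Retained amplitude]\label{th:amp}
For every plant and every integer $p$ with $1\le p\le T-2$,
\begin{equation*}
\cS_{\kappa_p}\cR\subseteq\cF_p\subseteq\cR,\qquad
\cS_{\kappa_p^2}\cR\subseteq\cF_p^{\rm lin}\subseteq\cR .
\end{equation*}
\end{theorem}

Section~\ref{sec:case} shows that $\kappa_p$ cannot be increased in the first inclusion.

\begin{theorem}[Recursive feasibility and convergence]\label{th:mpc}
Let $N$ be at least the controllability index of $(A,B)$, and let \eqref{eq:MPC} be feasible at $t=0$. Then it remains feasible in closed loop, even if $\br$ changes. If $\br$ is constant, then $y(t)-r^\circ(t)\to0$, where $\br^\circ$ is the point of $(1-\sigma)\by(\cH)$ closest to $\br$ in the norm $\|\cdot\|_S$.
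\end{theorem}

\begin{remark}\label{rem:square}
Suppose that the matrix obtained by stacking $[A-e^{\ii kw}I\;\;B]$ and $C$ has full column rank for all $k\in\Z_2^p$. Then \eqref{eq:H:dyn} and \eqref{eq:H:out} force the higher harmonics to vanish, and $\cF_p=\cF_1$. Additional harmonics can therefore help only if the output leaves some freedom in the trajectory, as it does when there are more inputs than outputs.
\end{remark}

\subsection{Size of the formulation}

\begin{corollary}\label{cor:upper}
Let $\eps\in[0,1)$ and $L<\infty$. Every plant has an $\eps$-complete formulation with at most $10Ln_c$ linear inequalities and no other cones. Its artificial reference can be restricted to $(1-\sigma)\cZ$ for any $\sigma\in[0,\eps]$.
\end{corollary}

\begin{proof}
If $T\le10\eps^{-1/2}$, use all $T$-periodic trajectories in $(1-\sigma)\cZ$, as in \cite{limon16}. This takes $Tn_c\le10Ln_c$ inequalities and describes $(1-\sigma)\cR$. Otherwise, take $p=\lceil\pi\eps^{-1/2}\rceil$. Then $2p+1\le10\eps^{-1/2}<T$ and $\kappa_p^2\ge1-\eps$, and we use $(1-\sigma)\cF_p^{\rm lin}$. Completeness follows from Proposition~\ref{prop:R} and Theorem~\ref{th:amp}.
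\end{proof}

\section{Lower bounds for arbitrary conic formulations}\label{sec:lower}

We now drop all assumptions on how the artificial reference is parameterized. Both constructions use the following gate. Suppose that a vector $\xi$ and a scalar $c$ are outputs of the plant, and that one of its constraints is $\|x-\xi\|_\infty\le c$. Take a reference with constant $\xi$ and $c(t)=(1-\cos(wt))/2$. It forces $x=\xi$ at the start of each period and leaves room for the state to evolve in between. Whether this reference is trackable then depends on the behavior of the plant over an entire period.

\subsection{Exact tracking with a fixed plant}

Consider the system with state $(x_1,x_2)$, input $(v,\lambda,\xi_1,\xi_2,c)$, output $(\lambda,\xi_1,\xi_2,c)$, and
\begin{subequations}\label{eq:tent}
\begin{align}
&x_1(t+1)=2v(t)-\lambda(t),\\
&x_2(t+1)=4x_2(t)-4v(t)+\lambda(t),\\
&|x_1|\le v,\quad\|x-\xi\|_\infty\le c,\quad\|z\|_\infty\le1 .
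\end{align}
\end{subequations}
It is controllable and has $n_c=20$. The point $x=\xi=(0,1/6)$, $v=1/4$, $\lambda=c=1/2$ is a steady state that satisfies all the constraints strictly. After moving the origin to this point, \eqref{eq:tent} is a plant in the sense of Section~\ref{sec:prelim}.

\begin{theorem}[Linear growth with the period]\label{th:fixed}
For the plant \eqref{eq:tent} and every frequency with finite period $T$, there is an $\eps_T>0$ such that every $\eps$-complete conic formulation with $0\le\eps\le\eps_T$ has dimension at least
\begin{equation*}
\frac{T-1}{\log_23}>0.63\,(T-1).
\end{equation*}
\end{theorem}

Since $20T$ inequalities suffice, the least dimension of an exact formulation for this plant is $\Theta(T)$.

\begin{remark}
The proof gives a quadratic curve of references that meets $\cR$ in exactly $2^T$ points. By \cite{benor}, an algebraic computation tree that decides membership in a subset of $\R$ with $k$ connected components has depth $\Omega(\log k)$. Deciding exact trackability for \eqref{eq:tent} therefore takes $\Omega(T)$ arithmetic operations and comparisons in the worst case, even with unlimited precomputation for each frequency.
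\end{remark}

\subsection{Approximate tracking}

The accuracy $\eps_T$ in Theorem~\ref{th:fixed} may be extremely small. Our main result covers every combination of period and accuracy for which $L$ is large. It also bounds the order, and not only the dimension.

\begin{theorem}[Period, accuracy and size]\label{th:main}
For every $\eta\in(0,1)$ there is an $L_0$ with the following property. For all $w\in(0,\pi)$ and $\eps\in[0,1)$ with $L_0\le L<\infty$, there is a plant of size at most $(\ln L)^{43/\eta}$ for which every $\eps$-complete conic formulation has order at least $L^{1-\eta}$.
\end{theorem}

Applying the theorem with $\eta/2$ shows that the factor $L$ in Corollary~\ref{cor:upper} cannot be replaced by $L^{1-\eta}$ for any $\eta>0$. This remains true if semidefinite constraints are allowed and $n_c$ is replaced by any polynomial in the size of the plant. In particular, among period-independent bounds that are polynomial in the size of the plant, the exponent in $\eps^{-1/2}$ is optimal, and the quadratic program \eqref{eq:MPC} attains it.

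The plant is a bank of weakly actuated oscillators at a small number of multiples of $w$. The gate sets their amplitudes and phases, and a single constraint bounds their sum from below. The frequencies are chosen so that this constraint, sampled at almost $L$ time instants, produces the matrix in the following lemma.

\begin{lemma}\label{lem:rank}
Let $s\ge2$, $m=2s-1$ and $M\ge3$. Let $\Omega_0,\dots,\Omega_{M-1}$ be $m$-element subsets of a finite set $\Omega$, any two of which share fewer than $s$ elements. For $b\in\{\pm1\}^\Omega$, let
\begin{equation*}
g_j(b)\doteq\Big(\sum_{k\in\Omega_j}b_k\Big)^2-1 .
\end{equation*}
If $d\times d$ matrices $P_j\succeq0$ and $Y_b\succeq0$ satisfy
\begin{equation}\label{eq:approx}
|\tr(P_jY_b)-g_j(b)|\le\frac1{2m^2}\quad\text{for all }j,b,
\end{equation}
then $d\ge M/(17m^5\ln M)^{s+2}$.
\end{lemma}

The lemma is a variant of the lower bounds in \cite{lrs}, and its separating functional and degree reduction come from that work. The exponents stated in \cite[Theorem~1.8]{lrs} and in its recent refinement \cite[Theorem~1.10]{kothari} are too small for our purpose, since we need a bound that is almost linear in $M$. We therefore include a full proof.

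\begin{remark}
Theorem~\ref{th:main} is an asymptotic worst-case statement. Its threshold $L_0$ is very large and its plant is badly scaled. It bounds the size of a formulation and says nothing about the running time of a particular solver. It does not apply to a controller that is supplied with a precomputed admissible state-input trajectory, since trackability has then been settled elsewhere.
\end{remark}

\section{Case study}\label{sec:case}

We examine analytically a modulator that mixes $J\ge3$ equally spaced voltage vectors. Its inputs are the duty cycles, and its output lies in $\mathbb C\cong\R^2$:
\begin{equation}\label{eq:mod}
y=\sum_{j=0}^{J-1}u_je^{2\pi\ii j/J},\quad u_j\ge0,\quad\sum_{j=0}^{J-1}u_j=1 .
\end{equation}
To put it in the form \eqref{eq:plant}, eliminate one duty cycle, center the others at $1/J$, and append a decoupled controllable state with box constraints.

\begin{proposition}\label{prop:sharp}
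For the plant \eqref{eq:mod}, the reference $\rho e^{\ii wt}$ is trackable for $0\le\rho\le\cos(\pi/J)$, and for $0\le\rho\le1$ if $J=T$. It belongs to $\cF_p$ only if $\rho\le\kappa_p$.
\end{proposition}

\begin{proof}
The possible outputs form a regular $J$-gon with inradius $\cos(\pi/J)$. If $J=T$, its vertices are the points $e^{\ii wt}$. This proves the first claim. Fej\'er's inequality \cite{fejer} states that every nonnegative trigonometric polynomial $f$ of degree at most $p$ satisfies $|\hat f(1)|\le\kappa_p\hat f(0)$. Hence, an element of $\cH_p$ with output $\rho e^{\ii\theta}$ satisfies
$\rho\le\sum_j|\hat u_j(1)|\le\kappa_p\sum_j\hat u_j(0)=\kappa_p$.
\end{proof}

Letting $J\to\infty$ shows that $\kappa_p$ is the best constant in Theorem~\ref{th:amp} for every frequency. If $J=T$, the periodic artificial reference of \cite{limon16} reaches amplitude $1$, whereas that of HMPC reaches exactly $1/2$, both with zero margin. Table~\ref{tab:kappa} shows how quickly the gap closes. For any plant, $61$ copies of its constraints retain $99\%$ of the amplitude at every period $T\ge32$.

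\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
Harmonics $p$&1&2&6&14&30\\
\midrule
$\cF_p$, fraction $\kappa_p$&0.500&0.707&0.924&0.981&0.995\\
$\cF_p^{\rm lin}$, fraction $\kappa_p^2$&0.250&0.500&0.854&0.962&0.990\\
Copies of $\cZ$ in \eqref{eq:Hlin}&3&5&13&29&61\\
\bottomrule
\end{tabular}
\caption{Amplitude guaranteed by Theorem~\ref{th:amp} for $T\ge p+2$.}
\label{tab:kappa}
\end{table}

\section{Conclusions}

This article has shown that the period-independent size of HMPC cannot, in general, be combined with exact tracking of all trackable sinusoidal outputs in a conic formulation. For one fixed plant, exactness requires a dimension proportional to the period. With a loss $\eps$, the worst-case size is $\min\{T,\eps^{-1/2}\}$, up to an arbitrarily small loss in the exponent and factors polynomial in the size of the plant. Periodic artificial references attain this bound for short periods, and multi-harmonic ones attain it for long periods. We have not determined whether a single plant, independent of $w$ and $\eps$, can force a size close to $\eps^{-1/2}$.

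\appendix

\begin{proof}[Proof of Theorem~\ref{th:amp}]
If $\zeta\in\cH_p$, then $t\mapsto\zeta(wt)$ is admissible. Hence, $\cF_p^{\rm lin}\subseteq\cF_p\subseteq\cR$.

Let $z$ be an admissible trajectory with output $r$. The trigonometric polynomials
\begin{equation*}
\zeta^n(\theta)\doteq\frac1n\sum_{t=0}^{n-1}K(\theta-wt)z(t)
\end{equation*}
have degree at most $p$ and bounded coefficients. Let $\zeta$ be a limit point. Since $p+1<T$, the time average of $e^{\ii kwt}$ vanishes for $0<|k|\le p+1$. Therefore,
\begin{align*}
\frac1n\sum_{t<n}K(\theta-wt)&\to1,\\
\frac1n\sum_{t<n}K(\theta-wt)e^{\pm\ii wt}&\to\kappa_pe^{\pm\ii\theta}.
\end{align*}
The first limit and $K\ge0$ give \eqref{eq:H:con}. The two limits give \eqref{eq:H:out} with $\by(\zeta)=\cS_{\kappa_p}\br$. The residual of $\zeta^n$ in \eqref{eq:H:dyn} telescopes to
\begin{equation*}
\frac1n\big(K(\theta+w)x(0)-K(\theta-w(n-1))x(n)\big),
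\end{equation*}
which tends to zero. Thus, $\cS_{\kappa_p}\br\in\cF_p$.

The signal $\frac1{2\pi}\int_0^{2\pi}K(\theta-\phi)\zeta(\phi)\,d\phi$ also satisfies \eqref{eq:H:dyn} and \eqref{eq:H:out}, with output $\cS_{\kappa_p^2}\br$. Its integrand has degree at most $2p$ in $\phi$, so the signal equals \eqref{eq:Hlin} with $z_j=\zeta(\theta_j)\in\cZ$. Thus, $\cS_{\kappa_p^2}\br\in\cF_p^{\rm lin}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mpc}]
The argument follows the usual one in MPC for tracking \cite{limon08,limon16}. Let $J(t)$ be the optimal cost and $\zeta^t$ the optimal artificial reference at time $t$, and let $e(t)\doteq z(t)-\zeta^t(wt)$. Dropping $z^0$, appending $\zeta^t(w(t+N))$ and keeping $\zeta^t$ gives a feasible solution at time $t+1$ for any reference. If $\br$ is constant, it also gives $J(t+1)\le J(t)-\|e(t)\|_Q^2$. Hence, $J(t)$ has a limit $J_\infty$, and $e(t)\to0$.

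Let $V(\zeta)\doteq\|\by(\zeta)-\br\|_S^2$, and let $\zeta^\circ$ minimize $V$ over $(1-\sigma)\cH$, with value $V^\circ$. A state error can be steered to zero in $N$ steps by inputs that are linear in it. Moreover, $(1-\sigma)\cZ+\sigma\cZ=\cZ$, and $\sigma\cZ$ is a neighborhood of $0$. So there are $c_0,c_1>0$ such that every $\zeta\in(1-\sigma)\cH$ with $\|x(t)-\zeta_x(wt)\|\le c_0$ is part of a feasible solution of cost at most $V(\zeta)+c_1\|x(t)-\zeta_x(wt)\|^2$.

Apply this to $(1-\lambda)\zeta^t+\lambda\zeta^\circ$, with $\lambda>0$ small and $t$ large. If $\Delta$ is the diameter of $\cZ$, convexity of $V$ and $V(\zeta^t)\le J(t)$ give
\begin{equation*}
J(t)\le(1-\lambda)J(t)+\lambda V^\circ+c_1(\|e(t)\|+\lambda\Delta)^2 .
\end{equation*}
Thus, $J_\infty-V^\circ\le c_1\lambda\Delta^2$ for all small $\lambda>0$, and so $V(\zeta^t)\to V^\circ$. Since $\br^\circ$ is a projection onto a convex set,
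$\|\by(\zeta^t)-\br^\circ\|_S^2\le V(\zeta^t)-V^\circ\to0$.
The claim follows from $y(t)=C\zeta^t(wt)+Ce(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
We use the coordinates of \eqref{eq:tent}. In them, $\Psi_\eps$ is an affine map that tends to the identity as $\eps\to0$. Let $\mu\doteq(1-\cos(2\pi/T))/4\in(0,1/2)$. For $\alpha\in\R$, let $\br(\alpha)$ be the reference
\begin{equation*}
\lambda=\mu,\quad\xi=(\mu\alpha,\mu\alpha^2),\quad c(t)=\tfrac12(1-\cos(wt)).
\end{equation*}
Then $c(t)=0$ if $T$ divides $t$, and $c(t)\ge2\mu$ otherwise. Let $\varphi(\alpha)\doteq2|\alpha|-1$, and let $\varphi^t$ be its $t$-th iterate. We claim that
\begin{equation}\label{eq:claim}
\br(\alpha)\in\cR\iff\varphi^T(\alpha)=\alpha .
\end{equation}

Suppose that $\varphi^T(\alpha)=\alpha$. Orbits that start outside $[-1,1]$ diverge, so the orbit of $\alpha$ stays in $[-1,1]$. Set $x_1(t)=\mu\varphi^t(\alpha)$, $v=|x_1|$ and $x_2=x_1^2/\mu$. The dynamics hold because $(2v-\mu)^2/\mu=4x_2-4v+\mu$. We have $\|x-\xi\|_\infty\le2\mu$ at all times and $x=\xi$ at the multiples of $T$, so the trajectory is admissible.

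Conversely, take an admissible trajectory with output $\br(\alpha)$, and let $e\doteq\mu x_2-x_1^2$. The dynamics give
\begin{equation*}
e(t+1)=4e(t)-4\big(v(t)^2-x_1(t)^2\big).
\end{equation*}
The gate gives $x(0)=x(T)=\xi$, so $e(0)=e(T)=0$. Therefore,
$\sum_{t<T}4^{-t}(v(t)^2-x_1(t)^2)=0$.
Since $v\ge|x_1|$, it follows that $v(t)=|x_1(t)|$ for all $t<T$. Thus, $\mu\alpha=x_1(T)=\mu\varphi^T(\alpha)$, which proves \eqref{eq:claim}.

On $[-1,1]$, the map $\varphi^T$ has $2^T$ affine branches of slope $\pm2^T$, each onto $[-1,1]$. Each branch contains exactly one fixed point. A common endpoint of two branches is an interior point that is mapped to $\pm1$, so it is not fixed. Hence, there are exactly $2^T$ fixed points.

If $\alpha$ is the midpoint of two consecutive fixed points, then $\br(\alpha)\notin\cR$. Since $\cR$ is closed, there is an $\eps_T>0$ such that $\Psi_\eps\br(\alpha)\notin\cR$ for all these midpoints and all $\eps\le\eps_T$. For an $\eps$-complete $\cF$, the set
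\begin{equation*}
\mathcal I\doteq\{\alpha\in\R:\Psi_\eps\br(\alpha)\in\cF\}
\end{equation*}
then contains all the fixed points and none of the midpoints. So it has at least $2^T$ connected components.

Let $d$ be the dimension of $\cK$. Eliminating $\chi$ from \eqref{eq:conic} gives an affine map $\mathcal B$ such that $\br\in\cF$ if and only if $\mathcal B(\br,k)=0$ for some $k\in\cK$. The cone $\cK$ is the image of a quadratic map $\mathcal Q:\R^d\to\R^d$. Indeed, use $X\mapsto X^2$ for half-lines and symmetric matrices, and $(X_0,\bar X)\mapsto(X_0^2+\|\bar X\|^2,2X_0\bar X)$ for second-order cones. Therefore, $\mathcal I$ is a projection of
\begin{equation*}
\{(\alpha,X)\in\R^{d+1}:\mathcal B(\Psi_\eps\br(\alpha),\mathcal Q(X))=0\},
\end{equation*}
which is defined by equations of degree at most $2$. By \cite[Theorem~2]{milnor}, a subset of $\R^n$ defined by any number of such equations has at most $2\cdot3^{n-1}$ connected components. Projection cannot increase this number, so $2^T\le2\cdot3^d$.
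\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We use Grigoriev's knapsack theorem \cite{grigoriev}, with the norm bound from \cite[Section~5.1]{lrs}. For odd $m\ge3$, it provides a function $D:\{\pm1\}^m\to\R$ such that
\begin{equation*}
\E D=1,\quad|D|\le m^{3/2},\quad\E_\beta\Big[D(\beta)\Big(\sum_k\beta_k\Big)^2\Big]=0,
\end{equation*}
and $\E[Df^2]\ge0$ for every polynomial $f$ of degree at most $(m-1)/2=s-1$. Let $D_j(b)$ be $D$ evaluated at the entries of $b$ in $\Omega_j$, taken in a fixed order. Then $|D_j|\le m^2$ and $\E_b[D_jg_j]=-1$. By \eqref{eq:approx}, we have $0\le\tr(P_jY_b)\le m^2$ and
\begin{equation}\label{eq:neg}
\E_b\tr(\Lambda_bY_b)\le-\tfrac12,\quad\text{where }\Lambda_b\doteq\E_j[D_j(b)P_j].
\end{equation}

\emph{Step 1: normalization.} Restrict all matrices to the range of $\bar Y\doteq\E_bY_b$. Then replace $Y_b$ by $\bar Y^{-1/2}Y_b\bar Y^{-1/2}$ and $P_j$ by $\bar Y^{1/2}P_j\bar Y^{1/2}$. This preserves $\tr(P_jY_b)$ and does not increase $d$. We may thus assume that $\E_bY_b=I$, and so $\tr P_j\le m^2$. Define
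\begin{equation*}
W\doteq\E_jP_j+\frac{m^2}{d}I,\qquad H_b\doteq\frac1{m^2}W^{-1/2}\Lambda_bW^{-1/2}.
\end{equation*}
Then $\tr W\le2m^2$, $P_j\preceq dW$ and $-I\preceq H_b\preceq I$. The entries of $H_b$ are polynomials of degree at most $m$ in $b$. Let $\delta\doteq1/(16m^4)$ and $\ell\doteq\lceil\delta^{-1}\ln M\rceil$. Assume, for a contradiction, that
\begin{equation}\label{eq:small}
9d\,(m\ell)^s\le\delta^2M .
\end{equation}

\emph{Step 2: $H_b$ often has a negative eigenvalue.} Let $\pi_0$ be the fraction of vectors $b$ for which $H_b$ has an eigenvalue below $-2\delta$. For these vectors we use $\tr(\Lambda_bY_b)\ge-m^4$. For the others we use $\tr(\Lambda_bY_b)\ge-2\delta m^2\tr(WY_b)$. Since $\E_b\tr(WY_b)\le2m^2$, inequality \eqref{eq:neg} gives $-\frac12\ge-m^4\pi_0-\frac14$. That is,
\begin{equation}\label{eq:pi0}
\pi_0\ge4\delta .
\end{equation}

\emph{Step 3: a moment inequality.} Expand
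\begin{equation*}
R(b)\doteq W^{-1/2}(I-H_b)^\ell=\sum_{U\subseteq\Omega,\ |U|\le m\ell}R_U\prod_{k\in U}b_k .
\end{equation*}
The monomials are orthonormal, so
\begin{equation*}
\Theta\doteq\E_b\tr\big((I-H_b)^{2\ell}\big)=\sum_U\tr(R_U^\top WR_U).
\end{equation*}
For a matrix function $G$ of $b$, let $\|G\|_j^2\doteq\E_b\tr(G^\top P_jG)$. Write $R=R_j'+R_j''$, where $R_j''$ collects the terms with $|U\cap\Omega_j|\ge s$. Then $\|R\|_j^2=\|R_j'\|_j^2+\|R_j''\|_j^2$ and $\E_j\|R\|_j^2\le\Theta$.

An $s$-element subset of $U$ lies in at most one $\Omega_j$. Hence, each $U$ appears in $R_j''$ for at most $(m\ell)^s$ indices $j$. Using $P_j\preceq dW$ and \eqref{eq:small}, we obtain
\begin{equation*}
\E_j\|R_j''\|_j^2\le\frac{d\,(m\ell)^s}{M}\Theta\le\frac{\delta^2}{9}\Theta .
\end{equation*}
When the entries of $b$ outside $\Omega_j$ are fixed, the entries of $P_j^{1/2}R_j'$ have degree at most $s-1$. So $\E_b[D_j\tr(R_j'^\top P_jR_j')]\ge0$. By the Cauchy--Schwarz inequality,
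\begin{align*}
\E_b[D_j\tr(R^\top P_jR)]&\ge-m^2\big(2\|R_j'\|_j\|R_j''\|_j+\|R_j''\|_j^2\big)\\
&\ge-3m^2\|R\|_j\|R_j''\|_j .
\end{align*}
Averaging over $j$ and using Cauchy--Schwarz again gives $\E_b\tr(R^\top\Lambda_bR)\ge-m^2\delta\Theta$. Since $R^\top\Lambda_bR=m^2H_b(I-H_b)^{2\ell}$, this reads
\begin{equation}\label{eq:moment}
\E_b\tr\big((H_b+\delta I)(I-H_b)^{2\ell}\big)\ge0 .
\end{equation}

\emph{Step 4: conclusion.} The function $(h+\delta)(1-h)^{2\ell}$ is at most $2(1+\delta)^{2\ell}$ on $[-1,1]$, and at most $-\delta(1+2\delta)^{2\ell}$ for $h\le-2\delta$. From \eqref{eq:pi0} and \eqref{eq:moment},
\begin{equation*}
4\delta^2(1+2\delta)^{2\ell}\le2d\,(1+\delta)^{2\ell}.
\end{equation*}
Since $(1+2\delta)/(1+\delta)\ge e^{\delta/2}$, we get $d\ge2\delta^2e^{\delta\ell}\ge2\delta^2M$, which contradicts \eqref{eq:small}. Hence, $d>\delta^2M/(9(m\ell)^s)$. The lemma follows from $m\ell\le17m^5\ln M$ and $9/\delta^2=2304m^8\le(17m^5)^2$.
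\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Define
\begin{equation*}
q\doteq\lceil(\ln L)^{14/\eta}\rceil,\quad s\doteq\Big\lfloor\frac{\ln L}{\ln q}\Big\rfloor-7,
\end{equation*}
and let $m\doteq2s-1$ and $M\doteq q^s$. Then $L/q^8<M\le L/q^7$. Note also that $T\ge L$ and $\eps\le L^{-2}$.

We take $L_0$, depending only on $\eta$, large enough that $s\ge2$, $\ln L\ge120$ and $m\le\ln L$. In particular, $q\ge m^{14}\ge60m^4$. By the prime number theorem, we may also assume that $[q,2q]$ contains $m$ distinct primes $q_1,\dots,q_m$.

\emph{Step 1: the set system.} Let $\Omega\doteq\{(i,\alpha):i\in\Z_1^m,\ \alpha\in\Z_0^{q_i-1}\}$ and
\begin{equation*}
\Omega_j\doteq\{(i,\,j\bmod q_i):i\in\Z_1^m\},\quad j\in\Z_0^{M-1}.
\end{equation*}
If $\Omega_j$ and $\Omega_{j'}$ share $s$ elements, then $j-j'$ is divisible by a product of $s$ of the primes. This product is at least $M$, so $j=j'$. These sets therefore satisfy the hypothesis of Lemma~\ref{lem:rank}.

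\emph{Step 2: the signals.} Consider the normalized Fej\'er kernel
\begin{equation*}
\Phi_k(\theta)\doteq\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^2 .
\end{equation*}
It is nonnegative and has degree $k-1$. It equals $1$ at $0$ and vanishes at the other multiples of $2\pi/k$ in $[0,2\pi)$. Its $k$ translates by these multiples add up to $1$. For $b\in\{\pm1\}^\Omega$, let
\begin{equation*}
h_{b,i}(\theta)\doteq\sum_{\alpha=0}^{q_i-1}b_{(i,\alpha)}\Phi_{q_i}(\theta-2\pi\alpha/q_i).
\end{equation*}
Then $|h_{b,i}|\le1$ and $h_{b,i}(2\pi\alpha/q_i)=b_{(i,\alpha)}$. Bernstein's inequality gives $|h_{b,i}'|\le2q$. With $k_i\doteq\lfloor Mq^2/q_i\rfloor$, define $f_b$ by
\begin{equation}\label{eq:fb}
1+f_b(\theta)=m-1+2\sum_{i<l}h_{b,i}(k_i\theta)\,h_{b,l}(k_l\theta).
\end{equation}
On $\{\pm1\}^m$, the multilinear function $m-1+2\sum_{i<l}\beta_i\beta_l$ equals $(\sum_i\beta_i)^2-1$. This lies in $[0,m^2-1]$ because $m$ is odd. By multilinearity, the same bounds hold on $[-1,1]^m$. Hence,
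\begin{equation}\label{eq:fbounds}
-1\le f_b(\theta)\le m^2\quad\text{for all }\theta .
\end{equation}

Since $T\ge L$, for each $j\in\Z_0^{M-1}$ there is an integer $t_j\ge0$ such that $wt_j$ is within $\pi/L$ of $2\pi j/(Mq^2)$, modulo $2\pi$. The distance from $k_iwt_j$ to $2\pi j/q_i$, modulo $2\pi$, is then at most
\begin{equation*}
\frac{\pi k_i}{L}+\frac{2\pi j}{Mq^2}\le\frac{\pi}{q^6}+\frac{2\pi}{q^2}\le\frac7{q^2}.
\end{equation*}
So $h_{b,i}(k_iwt_j)$ is within $14/q$ of $b_{(i,\,j\bmod q_i)}$, and \eqref{eq:fb} gives
\begin{equation}\label{eq:sample}
|1+f_b(wt_j)-g_j(b)|\le28m^2/q .
\end{equation}

\emph{Step 3: the plant.} All the $f_b$ lie in the space of real trigonometric polynomials with frequencies $\alpha k_i+\alpha'k_l$, where $i<l$, $|\alpha|<q_i$ and $|\alpha'|<q_l$. These frequencies have absolute value at most $2Mq^2$, and the space has dimension $n\le8m^2q^2\le q^3$.

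Identify this space with $\R^n$ through the basis functions $1$, $\sqrt2\cos(k\theta)$ and $\sqrt2\sin(k\theta)$. Then $\|f\|$ is the root mean square of $f$. The shift $f\mapsto f(\cdot+w)$ is an orthogonal matrix $A$. Evaluation at $\theta=0$ is given by a vector $a$ with $\|a\|=\sqrt n$, and $a^\top A^tf=f(wt)$. Set
\begin{equation*}
\tau\doteq\frac1{3nq},\quad\Gamma\doteq2Mq^2m^2,\quad\gamma\doteq\frac{\pi^2\Gamma^2}{8\tau},\quad\bar t\doteq1+\max_jt_j .
\end{equation*}
Since $2\gamma/\tau=(3\pi m^2nq^3M)^2\le(q^7M)^2\le L^2$, we have
\begin{equation}\label{eq:gate}
2\gamma\eps\le\tau .
\end{equation}

The plant has state $x\in\R^n$, input $(v,\xi,c)\in\R^n\times\R^n\times\R$, output $(\xi,c)$, and
\begin{subequations}\label{eq:bank}
\begin{align}
&x(t+1)=Ax(t)+v(t),\\
&a^\top x\ge-1,\quad\|x-\xi\|_\infty\le\tau+\gamma(1-c),\label{eq:bank:main}\\
&\|v\|_\infty\le\tau/\bar t,\quad\|\xi\|_\infty\le m^2,\quad|c|\le1 .
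\end{align}
\end{subequations}
It is controllable, and its constraint set is compact with the origin in its interior. Its size is $10n+5\le15q^3\le(\ln L)^{43/\eta}$.

\emph{Step 4: trackable references.} We show that the reference $\xi=f_b$, $c(t)=\cos(wt)$ is trackable for every $b$. Take $v=0$ and $x(t)=A^tf_b$. By \eqref{eq:fbounds}, we have $a^\top x(t)\ge-1$ and $\|\xi\|_\infty\le\|f_b\|\le m^2$. Let $\theta\in[-\pi,\pi]$ be congruent to $wt$ modulo $2\pi$. The bound on the frequencies gives
\begin{equation*}
\|x(t)-f_b\|\le\Gamma|\theta|\le\tau+\frac{\Gamma^2\theta^2}{4\tau}\le\tau+\gamma(1-\cos\theta),
\end{equation*}
where the last step uses $1-\cos\theta\ge2\theta^2/\pi^2$. The trajectory is therefore admissible.

\emph{Step 5: valid inequalities.} Let $\cF$ be an $\eps$-complete formulation of order $d$. Let $\mathcal G$ be the set of $\xi\in\R^n$ for which the reference $(\xi,(1-\eps)^2\cos(wt))$ belongs to $\cF$. It has a conic description of order $d$. By Step~4, it contains $\xi_b\doteq(1-\eps)f_b$ for every $b$.

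Let $\xi\in\mathcal G$. Since $\cF\subseteq\cR$, some admissible trajectory produces the corresponding reference. By \eqref{eq:bank:main} and \eqref{eq:gate}, it satisfies $\|x(0)-\xi\|_\infty\le\tau+2\gamma\eps\le2\tau$. As $A$ is orthogonal, the bound on $v$ gives $\|x(t)-A^t\xi\|\le3\tau\sqrt n$ for $t\le\bar t$. From $a^\top x(t_j)\ge-1$ and $3\tau n=1/q$, we conclude that
\begin{equation*}
\psi_j(\xi)\doteq1+\frac1q+a^\top A^{t_j}\xi\ge0\quad\text{for all }\xi\in\mathcal G .
\end{equation*}
Moreover, \eqref{eq:fbounds}, \eqref{eq:sample} and $\eps\le1/q$ give
\begin{equation}\label{eq:slack}
|\psi_j(\xi_b)-g_j(b)|\le\frac{28m^2+1}{q}+\eps m^2\le\frac{30m^2}{q}\le\frac1{2m^2}.
\end{equation}

\emph{Step 6: factorization.} This step is the standard passage from lifts to factorizations \cite{gpt}. Writing each second-order cone as an arrow matrix, we describe $\mathcal G$ by linear equations and one matrix inequality $\mathcal A(\xi,\chi)\succeq0$ of order $d$.

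Let $\mathcal V$ be the affine hull of the feasible pairs $(\xi,\chi)$. The kernel of $\mathcal A$ at a relative interior point of the feasible set is contained in its kernel at every feasible point, and hence at every point of $\mathcal V$. Restricting $\mathcal A$ to the orthogonal complement of this kernel gives an equivalent inequality $\tilde{\mathcal A}\succeq0$ that is strictly feasible on $\mathcal V$. By strong duality, there are $X_j\succeq0$ and $c_j\ge0$ such that $\psi_j=c_j+\tr(X_j\tilde{\mathcal A})$ on $\mathcal V$.

Choose feasible pairs $(\xi_b,\chi_b)$, and let
\begin{equation*}
P_j\doteq\diag(X_j,c_j),\qquad Y_b\doteq\diag(\tilde{\mathcal A}(\xi_b,\chi_b),1).
\end{equation*}
These matrices are positive semidefinite, have order at most $d+1$, and satisfy $\tr(P_jY_b)=\psi_j(\xi_b)$. By \eqref{eq:slack}, Lemma~\ref{lem:rank} applies. Since $17m^5\ln M\le(\ln L)^7\le q^{\eta/2}$ and $q^{s+2}\le L$, it gives
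\begin{equation*}
d+1\ge ML^{-\eta/2}\ge L^{1-\eta/2}/q^8 .
\end{equation*}
As $q$ is polylogarithmic in $L$, the right-hand side exceeds $L^{1-\eta}+1$ once $L_0$ is large enough.
\end{proof}

\end{document}
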